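# A Short Proof of the Performance-Robustness Upper Bound in Adversarially Robust Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The central $\mathcal H_\infty$ controller at level $\gamma$ gives up some nominal performance relative to the linear-quadratic regulator (LQR). Lee, Zhang, Hassani and Matni (2022) bounded this loss by a multiple of $\gamma^{-4}$, for controllable systems and large $\gamma$, using Riccati perturbation theory. We give a short proof of a stronger bound. In their setting of state feedback and isotropic noise, it holds for every stabilizable and detectable system and every $\gamma$ above the optimal level. The perturbation theory is replaced by one induction, which superposes the LQR policy and a robust policy. Their bound follows once the cost is normalized, which is necessary, and their revised bound of 2023 follows without normalization. We also show that their accompanying lower bound is false as printed, and prove a corrected version. Finally, we prove directly that their bisection over $\gamma$ converges to the optimal adversarial cost.

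## 1 Introduction

A controller tuned for random noise can be fragile, and a controller tuned for the worst case can be wasteful. Lee et al. (2022) study this tension in a linear-quadratic problem whose disturbance has a stochastic part and a power-limited adversarial part. The solution is a central $\mathcal H_\infty$ gain $K_\gamma$. Their main results estimate how much more this gain costs than the LQR gain $K_\star$ when the adversary is absent.

Our main subject is their upper bound, Theorem 3.1 of that paper. Its proof treats the adversary as a perturbation of the system matrices, requires the perturbed system to stay controllable, and then adapts a Riccati perturbation theorem of Mania et al. (2019). All three steps can be dropped. Let $P_\star$ be the nominal cost-to-go matrix, $M_\gamma$ the robust one, and $\gamma_\infty$ the optimal $\mathcal H_\infty$ level. If the LQR policy handles the initial state while a robust policy handles the disturbance, convexity of the cost gives

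$$
P_\star\preceq M_\gamma\preceq \frac{\gamma^2}{\gamma^2-\gamma_\infty^2}\,P_\star .
$$

The upper bound then follows by completing a square.

### 1.1 Contributions

All results assume stabilizability and detectability. The tradeoff bounds also assume isotropic noise, as in the original.

- We prove an upper bound on the nominal cost gap for every $\gamma>\gamma_\infty$ (Theorem 3.1). The whole proof consists of Appendix A and equations (8)–(11), and it cites only the basic LQR theorem. It implies the bound of Lee et al. (2022) with constant $1$ under the cost normalization of Mania et al. (2019). It implies the revised bound of Lee et al. (2023) with constant $2$ and no normalization.
- We show that the lower bound in Theorem 3.2 of Lee et al. (2022) fails with every positive constant (Proposition 4.1). After changing its gramian factor, we prove a version valid for all $\gamma>\gamma_\infty$ (Theorem 3.2).
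- We reprove their synthesis theorem without exchanging an expectation with a minimization over a random multiplier (Theorem 2.1). Bisection always converges to the optimal cost. Its limit gives an optimal controller and adversary if the noise covariance is positive definite and $\gamma_\infty>0$.

### 1.2 Related Work

The problem and the statements revisited here are due to Lee et al. (2022), who relate them to the mixed problem of Doyle et al. (1989). The extended version (Lee et al., 2023) keeps the perturbative proof. Other Riccati perturbation bounds, such as those of Simchowitz and Foster (2020) and Newton et al. (2026), also require a small perturbation. We keep the first reduction of Lee et al. (2022), namely the cost difference formula of Fazel et al. (2018) and an identity for the difference of two gains. Both are rederived below.

The closest ideas to our comparison inequality are the convexity and concavity properties of continuous-time $\mathcal H_\infty$ Riccati solutions as functions of the level (Scherer, 1990; Li and Chang, 1991; Gahinet, 1994). When $P_\star\succ0$, the inequality is a chord bound for $M_\gamma^{-1}$ as a function of $\gamma^{-2}$, so it belongs to that family. Splitting the state into a nominal part and a disturbed part is familiar from tube-based control (Mayne et al., 2005). Our contribution is the direct induction and its application to the tradeoff.

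For Wasserstein ambiguity sets, Kim and Yang (2021) prove an analogue of the first inequality in (7). Martin and Belgioioso (2026) bound the price of distributional robustness over a finite horizon.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $|x|_X^2=x^\top Xx$ for $X\succeq0$. A matrix $L$ is stable if its spectral radius $\rho(L)$ is less than $1$. The controllability gramian is $W_\ell(A,B)=\sum_{t=0}^{\ell}A^tBB^\top(A^t)^\top$, where $\ell=\infty$ is allowed for stable $A$. Finally, $s_+=\max\{s,0\}$.

## 2 Adversarially Robust Linear-Quadratic Control

Consider the system

$$
x_{t+1}=Ax_t+Bu_t+w_t+\delta_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}
$$

The variables $x_0,w_0,w_1,\dots$ are independent, centered and square integrable. The $w_t$ are identically distributed with covariance $\Sigma_w$. The perturbation $\delta$ is causal, meaning that $\delta_t$ is a function of $x_0,w_0,\dots,w_t$. Throughout, $Q\succeq0$, $R\succ0$, and $(A,B,Q^{1/2})$ is stabilizable and detectable.

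For $u_t=Kx_t$, set

$$
J_T(K,\delta)=\mathbb E\Big[|x_T|_Q^2+\sum_{t<T}\big(|x_t|_Q^2+|u_t|_R^2\big)\Big].
$$

The nominal and adversarial costs are

$$
\mathrm{NC}(K)=\limsup_{T\to\infty}\tfrac1T J_T(K,0),\qquad
\mathrm{AC}(K)=\limsup_{T\to\infty}\tfrac1T\sup_\delta J_T(K,\delta).
$$

The supremum is over causal $\delta$ with $\sum_{t<T}\|\delta_t\|^2\le T\varepsilon$ almost surely, for a given budget $\varepsilon>0$.

One move of the controller and one move of the adversary act on a cost-to-go matrix $X\succeq0$ by

$$
|x|^2_{\mathcal R(X)}=\min_u\big\{|x|_Q^2+|u|_R^2+|Ax+Bu|_X^2\big\}, \tag{2}
$$

$$
|x|^2_{\mathcal M_\gamma(X)}=\max_\delta\big\{|x+\delta|_X^2-\gamma^2\|\delta\|^2\big\}\qquad (X\prec\gamma^2I). \tag{3}
$$

The minimizer in (2) is $K(X)x$, where $K(X)=-(R+B^\top XB)^{-1}B^\top XA$. The maximizer in (3) is $(\gamma^2I-X)^{-1}Xx$, which gives $\mathcal M_\gamma(X)=X+X(\gamma^2I-X)^{-1}X$. By definition, both maps preserve the order $\preceq$.

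We use the basic LQR theorem (see Lancaster and Rodman, 1995). It says that $\mathcal R$ has a unique positive semidefinite fixed point $P_\star$, that $\mathcal R^k(0)\to P_\star$, and that $K_\star=K(P_\star)$ makes $L_\star=A+BK_\star$ stable.

The Riccati equation of the game is

$$
P=\mathcal R(\mathcal M_\gamma(P)),\qquad 0\preceq P\prec\gamma^2I. \tag{4}
$$

Call $\gamma>0$ *feasible* if (4) has a solution, and let $\gamma_\infty$ be the infimum of the feasible levels. As in Lee et al. (2022), $P_\gamma$ denotes the solution obtained as the limit of the finite-horizon recursion, which is the minimal solution. Put

$$
M_\gamma=\mathcal M_\gamma(P_\gamma),\qquad K_\gamma=K(M_\gamma),\qquad L_\gamma=A+BK_\gamma .
$$

**Lemma 2.1.** *For every $\gamma>\gamma_\infty$, the minimal solution $P_\gamma$ exists, $L_\gamma$ is stable, and*

$$
P_\star\preceq P_\gamma\preceq M_\gamma\preceq\frac{\gamma^2}{\gamma^2-\gamma_\infty^2}\,P_\star . \tag{5}
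$$

The proof, in Appendix A, writes the state as $x+y$. It applies $K_\star$ to $x$ and a robust gain to $y$, and assigns every perturbation to $y$. Section 3 needs nothing further from this section.

We now turn to $\mathrm{AC}$. Let $\Delta_\gamma=(\gamma^2I-P_\gamma)^{-1}P_\gamma$ and $F_\gamma=L_\gamma(I+\Delta_\gamma)$. For Theorem 2.1 only, we use two facts from classical state feedback $\mathcal H_\infty$ theory (Stoorvogel, 1992; Başar and Bernhard, 1995, Chapter 3):

- The level $\gamma_\infty$ is the infimum, over stabilizing $K$, of the $\ell^2$ gain from $\delta$ to $(Q^{1/2}x,R^{1/2}u)$.
- For $\gamma>\gamma_\infty$, the matrix $F_\gamma$ is stable and $P_\gamma$ is continuous in $\gamma$.

Define a causal perturbation $\bar\delta$ by

$$
\bar x_0=x_0,\qquad \bar\delta_t=\Delta_\gamma(L_\gamma\bar x_t+w_t),\qquad \bar x_{t+1}=L_\gamma\bar x_t+w_t+\bar\delta_t .
$$

Its power is the continuous function

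$$
\pi(\gamma)=\lim_{t\to\infty}\mathbb E\|\bar\delta_t\|^2=\sum_{t\ge0}\big\|\Delta_\gamma F_\gamma^t\Sigma_w^{1/2}\big\|_F^2 . \tag{6}
$$

(The closed form for this limit in Lee et al. (2022) interchanges $\Delta$ and $I+\Delta$ in its first term. We use the limit itself.)

Their algorithm bisects $[\gamma_\infty,\gamma_{UB}]$, where $\pi(\gamma_{UB})<\varepsilon$. The midpoint becomes the upper endpoint if its power is below $\varepsilon$, and the lower endpoint otherwise. Let $\gamma_j\downarrow\gamma_\circ$ be the successive upper endpoints.

**Theorem 2.1.** *Let $V_\gamma=\operatorname{Tr}(M_\gamma\Sigma_w)+\gamma^2\varepsilon$. If $\gamma>\gamma_\infty$ and $\pi(\gamma)\le\varepsilon$, then every static gain $K$ satisfies*

$$
\mathrm{AC}(K_\gamma)\le V_\gamma\le \mathrm{AC}(K)+(\gamma^2-\gamma_\infty^2)\big(\varepsilon-\pi(\gamma)\big). \tag{7}
$$

*Moreover:*

1. *Both $\mathrm{AC}(K_{\gamma_j})$ and $V_{\gamma_j}$ converge to $\inf_K\mathrm{AC}(K)$.*
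2. *If $\gamma_\circ>\gamma_\infty$, then $K_{\gamma_\circ}$ minimizes $\mathrm{AC}$, with value $V_{\gamma_\circ}$. The perturbation $\bar\delta$ at this level has power $\varepsilon$. It attains this value in the long-run average, also when it is cut off at the budget.*
3. *If $\Sigma_w\succ0$ and $\gamma_\infty>0$, then $\gamma_\circ>\gamma_\infty$.*

The proof is in Appendix B. The original statement asserts that $\bar\delta$ is optimal without any condition, but some condition is needed. If $\Sigma_w=0$ and $\gamma_\infty>0$, then $\bar\delta$ produces zero average cost, whereas the optimal value is $\gamma_\infty^2\varepsilon$.

## 3 Performance-Robustness Tradeoff Bounds

In Sections 3 and 4, let $\Sigma_w=\sigma_w^2I$ with $\sigma_w>0$, and let $\gamma>\gamma_\infty$. Write

$$
D=M_\gamma-P_\star,\qquad N=K_\gamma-K_\star,\qquad H_\star=R+B^\top P_\star B,\qquad H_\gamma=R+B^\top M_\gamma B .
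$$

Completing the square in (2) gives

$$
|x|_Q^2+|u|_R^2+|Ax+Bu|_X^2=|x|^2_{\mathcal R(X)}+|u-K(X)x|^2_{R+B^\top XB}. \tag{8}
$$

Take $X=P_\star$ and $u=K_\gamma x$. Average over the stationary state of the nominal closed loop, whose covariance is $\sigma_w^2W_\infty(L_\gamma,I)$. Stationarity gives $\mathbb E|x|_{P_\star}^2-\mathbb E|L_\gamma x|_{P_\star}^2=\sigma_w^2\operatorname{Tr}P_\star=\mathrm{NC}(K_\star)$. Hence

$$
\mathrm{NC}(K_\gamma)-\mathrm{NC}(K_\star)=\sigma_w^2\operatorname{Tr}\big(W_\infty(L_\gamma,I)\,N^\top H_\star N\big). \tag{9}
$$

Next, $H_\gamma K_\gamma=-B^\top M_\gamma A$ and $H_\gamma K_\star=-B^\top P_\star A+B^\top DBK_\star$. Subtracting gives

$$
H_\gamma N=-B^\top DL_\star . \tag{10}
$$

### 3.1 Upper Bound

Lemma 2.1 says that $0\preceq D\preceq\frac{\gamma_\infty^2}{\gamma^2-\gamma_\infty^2}P_\star$. In particular $H_\star\preceq H_\gamma$, so (10) gives

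$$
\|N^\top H_\star N\|\le\|N^\top H_\gamma N\|=\|H_\gamma^{-1/2}B^\top DL_\star\|^2\le\frac{\|B\|^2\|D\|^2\|L_\star\|^2}{\sigma_{\min}(H_\star)} .
$$

The matrix $N^\top H_\star N$ has rank at most $m$, so its trace is at most $m$ times its norm. Substituting into (9) proves the main theorem.

**Theorem 3.1.** *Let $(A,B,Q^{1/2})$ be stabilizable and detectable, and let $\Sigma_w=\sigma_w^2I$. For every $\gamma>\gamma_\infty$,*

$$
\mathrm{NC}(K_\gamma)-\mathrm{NC}(K_\star)\le
\sigma_w^2\,m\Big(\frac{\gamma_\infty^2}{\gamma^2-\gamma_\infty^2}\Big)^2
\|W_\infty(L_\gamma,I)\|\,
\frac{\|L_\star\|^2\|B\|^2\|P_\star\|^2}{\sigma_{\min}(H_\star)} . \tag{11}
$$

For comparison, Theorem 3.1 of Lee et al. (2022) also assumes controllability, and requires $\gamma$ to exceed a threshold above $\gamma_\infty$. Its conclusion, with $C=O(1)$, is

$$
\mathrm{NC}(K_\gamma)-\mathrm{NC}(K_\star)\le
C\,\Lambda\,\kappa^2\sigma_w^2\,m\Big(\frac{\gamma_\infty^4}{\gamma^2-\gamma_\infty^2}\Big)^2
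\|W_\infty(L_\gamma,I)\|\,
\frac{\|L_\star\|^2\|B\|^2\|P_\star\|^2}{\sigma_{\min}(H_\star)} , \tag{12}
$$

where

$$
\kappa=\frac{\max\{\|Q\|,\|R\|\}}{\min\{\sigma_{\min}(Q),\sigma_{\min}(R)\}},\qquad
\Lambda=\ell^5\beta^{4(\ell-1)}\big(1+\nu^{-1/2}\big)^2\tau^6(\|B\|+1)^4\frac{\|H_\star\|}{\sigma_{\min}(H_\star)} .
$$

Here $1\le\ell\le n$ and $\rho>\rho(A)$ are free parameters, and

$$
\nu=\sigma_{\min}(W_\ell(A,B)),\qquad \tau=\sup_{k\ge0}\|A^k\|\rho^{-k},\qquad \beta=\max\Big\{1,\ \rho+\frac{\tau\gamma_\infty^2}{\gamma^2-\gamma_\infty^2}\Big\}.
$$

The bound is vacuous unless $Q\succ0$ and $\nu>0$. The revision in Lee et al. (2023, Theorem 3.1) uses a different $\beta\ge1$. It also replaces the product $\gamma_\infty^4\|P_\star\|^2$ in (12) by a quantity that is at least $\max\{\|A\|,\|B\|\}^2\|P_\star\|^2$.

Every factor of $\Lambda$ is at least $1$, so both versions follow by comparing factors (Appendix C.1).

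**Corollary 3.1.** *In the setting of Theorem 3.1, let $Q\succ0$ and $\nu>0$. For every $\gamma>\gamma_\infty$, inequality (12) holds with $C=\max\{\|Q\|,\|R\|\}^{-2}$. In particular, it holds with $C=1$ if $\sigma_{\min}(R)\ge1$. The revised bound holds with $C=2$ and no normalization.*

The normalization $\sigma_{\min}(R)\ge1$ is part of Assumption 1 of Mania et al. (2019), on which the original proof rests. It can always be arranged by rescaling $(Q,R,\gamma^2)$, which changes neither gain. Section 4 shows that (12) cannot hold with a universal constant at all scales.

Theorem 3.1 also shows that the explicit gramian factor $(1+\nu^{-1/2})^2$ is unnecessary. Poor controllability can still make the bound large, through quantities such as $P_\star$ and $\gamma_\infty$.

### 3.2 Lower Bound

Put $c=\sigma_{\min}(P_\star)^2/(\gamma^2-\sigma_{\min}(P_\star))$, and for $\omega\ge0$ define

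$$
\mathrm{LB}_\gamma(\omega)=\sigma_w^2\,c^2\,\frac{\sigma_{\min}(H_\star)}{\|H_\gamma\|^2}\,\omega^2\,\sigma_{\min}(L_\star)^2 . \tag{13}
$$

Theorem 3.2 of Lee et al. (2022) asserts that the cost gap is at least $\frac12\mathrm{LB}_\gamma(\|B^\top W_\infty(L_\star,I)\|)$, under conditions that hold for all large $\gamma$. Its proof passes from an inequality $X\succeq Y\succeq0$ to $\|B^\top X\|\ge\|B^\top Y\|$, which is not valid in general. It also interchanges $L_\star$ and $L_\star^\top$ in the gramian. Section 4 shows that the assertion itself is false.

The order does give $\|B^\top XB\|\ge\|B^\top YB\|$. Applying this to a Lyapunov equation for $D$ yields the following replacement, proved in Appendix C.2.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $B\ne0$ and set*

$$
\omega_\star=\frac{\|B^\top W_\infty(L_\star^\top,I)B\|}{\|B\|},\qquad
\chi=\frac{c\,\omega_\star^2\,\sigma_{\min}(L_\star)^2}{\|H_\gamma\|}.
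$$

*For every $\gamma>\gamma_\infty$,*

$$
\mathrm{NC}(K_\gamma)-\mathrm{NC}(K_\star)\ge\frac{\mathrm{LB}_\gamma(\omega_\star)}{1+2\chi}. \tag{14}
$$

Since $\chi=O(\gamma^{-2})$, the factor $1/(1+2\chi)$ tends to $1$. Thus the gap has exact order $\gamma^{-4}$ whenever $B\neq0$ and both $P_\star$ and $L_\star$ are invertible.

## 4 Examples

**Equality in the comparison.** Take $n=1$, $A=0$ and $Q=q>0$. Then $P_\star=P_\gamma=\gamma_\infty^2=q$ and $M_\gamma=\gamma^2q/(\gamma^2-q)$. So the factor in (5) cannot be improved.

**Need for a normalization.** Take $A=B=Q=R=1$ and any large $\gamma$. Here $D$ and $L_\star$ are nonzero, so the gap is positive by (9) and (10). Multiply $(Q,R,\gamma^2)$ by $s>0$. The gains and the hypotheses of the original theorem are unchanged. The left side of (12) is multiplied by $s$ and the right side by $s^3$. Hence any fixed $C$ fails as $s\to0$. Both sides of (11) scale by $s$.

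**Failure of the printed lower bound.** A slow Jordan block in the closed loop refutes the bound for either orientation of the gramian. The construction is in Appendix D.

**Proposition 4.1.** *For every $\eta>0$ there is a stabilizable system with $n=3$, $m=1$ and $Q,R\succ0$ such that, for both $G=W_\infty(L_\star,I)$ and $G=W_\infty(L_\star^\top,I)$,*

$$
\lim_{\gamma\to\infty}\frac{\mathrm{NC}(K_\gamma)-\mathrm{NC}(K_\star)}{\mathrm{LB}_\gamma(\|B^\top G\|)}<\eta .
$$

## 5 Conclusion

For stabilizable and detectable systems, superposing two policies bounds the robust cost-to-go by $\gamma^2/(\gamma^2-\gamma_\infty^2)$ times the nominal one. This inequality replaces the perturbation analysis behind the upper bound of Lee et al. (2022) and extends the bound to all $\gamma>\gamma_\infty$. Their lower bound needs a different gramian factor but keeps its rate. We have not treated output feedback, where the controller cannot observe the two parts of the state separately.

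## A Proof of Lemma 2.1

Choose a feasible level $g<\gamma$ and a solution $\bar P$ of (4) at that level. Put $\bar M=\mathcal M_g(\bar P)$ and $\theta=g^2/\gamma^2\in(0,1)$. Let $X_0=0$ and $X_{k+1}=\mathcal R(\mathcal M_\gamma(X_k))$. We show by induction that $X_k$ is defined and that

$$
|x+y|^2_{X_k}\le\frac{|x|^2_{P_\star}}{1-\theta}+\frac{|y|^2_{\bar P}}{\theta}\qquad\text{for all }x,y. \tag{15}
$$

This is clear for $k=0$. Suppose it holds for $k$. Taking $x=0$ gives $X_k\preceq\bar P/\theta\prec\gamma^2I$, so $\mathcal M_\gamma(X_k)$ is defined. In (15), replace $y$ by $y+\delta$, subtract $\gamma^2\|\delta\|^2=g^2\|\delta\|^2/\theta$, and maximize over $\delta$. This gives

$$
|x+y|^2_{\mathcal M_\gamma(X_k)}\le\frac{|x|^2_{P_\star}}{1-\theta}+\frac{|y|^2_{\bar M}}{\theta}. \tag{16}
$$

Now use the input $u=K_\star x+K(\bar M)y$ in (2), at the state $x+y$. Bound the last term by (16). Bound the $Q$ and $R$ terms by the convexity inequality $|a+b|^2\le|a|^2/(1-\theta)+|b|^2/\theta$. The result is

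$$
|x+y|^2_{X_{k+1}}\le\frac{|x|^2_{\mathcal R(P_\star)}}{1-\theta}+\frac{|y|^2_{\mathcal R(\bar M)}}{\theta}.
$$

Since $\mathcal R(P_\star)=P_\star$ and $\mathcal R(\bar M)=\bar P$, the induction is complete.

By monotonicity of the two maps, the $X_k$ increase and lie below every solution of (4). They are bounded by $\bar P/\theta\prec\gamma^2I$, so they converge to the minimal solution $P_\gamma$. Since $\mathcal M_\gamma(X)\succeq X$, we have $X_k\succeq\mathcal R^k(0)$, and hence $P_\star\preceq P_\gamma\preceq M_\gamma$. Taking $y=0$ and $k\to\infty$ in (16) gives $M_\gamma\preceq P_\star/(1-g^2/\gamma^2)$. Letting $g\to\gamma_\infty$ through feasible levels proves (5).

Finally, put $E=M_\gamma-P_\gamma\succeq0$. The equation $M_\gamma=E+\mathcal R(M_\gamma)$ is the LQR Riccati equation with state weight $Q+E$. Increasing the state weight preserves detectability, so $K_\gamma=K(M_\gamma)$ is stabilizing by the LQR theorem. ∎

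## B Proof of Theorem 2.1

We drop the subscript $\gamma$ from $P,M,L,\Delta$ and write $\pi=\pi(\gamma)$.

*First inequality in (7).* Apply $K_\gamma$ against any causal, square integrable $\delta$. The state $x_t$ is independent of $w_t$, and $P=Q+K_\gamma^\top RK_\gamma+L^\top ML$. So (3) gives

$$
\mathbb E\big[|x_t|_Q^2+|u_t|_R^2+|x_{t+1}|_P^2-\gamma^2\|\delta_t\|^2\big]\le\mathbb E|x_t|_P^2+\operatorname{Tr}(M\Sigma_w),
$$

with equality for $\delta=\bar\delta$. Summing over $t$ and using $Q\preceq P$ gives $\mathrm{AC}(K_\gamma)\le V_\gamma$. The equality case gives

$$
\tfrac1TJ_T(K_\gamma,\bar\delta)\to\operatorname{Tr}(M\Sigma_w)+\gamma^2\pi .
$$

*Second inequality in (7).* If $K$ is not stabilizing, detectability makes its horizon-$T$ gain tend to infinity. Deterministic perturbations then give $\mathrm{AC}(K)=\infty$.

So let $K$ be stabilizing, and play the same random sequence $\bar\delta$ against it. The differences $\xi_t=x_t-\bar x_t$ and $v_t=u_t-K_\gamma\bar x_t$ satisfy $\xi_0=0$ and $\xi_{t+1}=A\xi_t+Bv_t$. In particular, $\xi_{t+1}$ is independent of $w_t$. The definitions give

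$$
RK_\gamma=-B^\top ML,\qquad Q=P-A^\top ML,\qquad P\bar x_{t+1}=M(L\bar x_t+w_t).
$$

Therefore

$$
\mathbb E\big[\xi_t^\top Q\bar x_t+v_t^\top RK_\gamma\bar x_t\big]=\mathbb E\big[\xi_t^\top P\bar x_t-\xi_{t+1}^\top P\bar x_{t+1}\big].
$$

Expand the cost around $(\bar x_t,K_\gamma\bar x_t)$. The cross terms telescope, the terms quadratic in $(\xi_t,v_t)$ are nonnegative, and all second moments are bounded. Hence $J_T(K,\bar\delta)\ge J_T(K_\gamma,\bar\delta)-O(1)$.

Next, spend the unused budget. Let $d$ be a deterministic sequence of energy $T(\varepsilon-\pi)$ that attains the horizon-$T$ gain of $K$. This gain converges to the $\ell^2$ gain, which is at least $\gamma_\infty$. All the other inputs are centered, so the costs add:

$$
\tfrac1TJ_T(K,\bar\delta+d)\ge\operatorname{Tr}(M\Sigma_w)+\gamma^2\pi+\gamma_\infty^2(\varepsilon-\pi)-o(1). \tag{17}
$$

It remains to meet the budget almost surely. Let $S_T=\sum_{t<T}\|\bar\delta_t+d_t\|^2$. Up to a geometrically decaying transient, $\bar\delta$ is a stable linear filter of i.i.d. noise. So $\frac1T\sum_{t<T}\|\bar\delta_t\|^2\to\pi$ in $L^1$ by the ergodic theorem, and the centered sum $\sum_{t<T}d_t^\top\bar\delta_t$ has variance $O(T)$. Thus $\mathbb E|S_T-T\varepsilon|=o(T)$.

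If some term of $\bar\delta+d$ would exceed the budget, shrink the first such term so that the budget is met exactly, and set the later terms to zero. This operation is causal. The removed sequence has energy at most $(S_T-T\varepsilon)_+$. Since $K$ has finite $\ell^2$ gain, $\sqrt{J_T}$ changes by $o(\sqrt T)$. So (17) holds for an admissible perturbation, which proves (7).

*Items 1 and 2.* If $\gamma_\circ>\gamma_\infty$, the lower endpoints eventually have power at least $\varepsilon$, while the upper endpoints have power below $\varepsilon$. By continuity, $\pi(\gamma_\circ)=\varepsilon$. So whether $\gamma_\circ>\gamma_\infty$ or $\gamma_\circ=\gamma_\infty$, the error term in (7) tends to zero along $\gamma_j$. This proves item 1. Item 2 follows from (7) at $\gamma_\circ$ and the construction above with $d=0$.

*Item 3.* Suppose that $\Sigma_w\succ0$ and $\gamma_j\downarrow\gamma_\infty>0$. The first term of (6) bounds $\Delta_{\gamma_j}$, so a subsequence converges to some $\Delta\succeq0$. Since $P_\gamma=\gamma^2\Delta_\gamma(I+\Delta_\gamma)^{-1}$, the corresponding $P_{\gamma_j}$ converge to a solution $P\prec\gamma_\infty^2I$ of (4) at level $\gamma_\infty$. Its closed loop $L$ is stable by the argument in the last paragraph of Appendix A.

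Put $F=L(I+\Delta)$. Fatou's lemma in (6) gives $\Delta F^t\to0$. Since $F^{t+1}=LF^t+L\Delta F^t$ and $L$ is stable, $F^t\to0$.

The derivative of $\mathcal R\circ\mathcal M_{\gamma_\infty}$ at $P$ is $Y\mapsto L^\top(I+\Delta)Y(I+\Delta)L$, whose spectral radius is $\rho(F)^2<1$. Apply the implicit function theorem to the rational formulas for the two maps. For $\gamma$ slightly below $\gamma_\infty$, it gives a symmetric fixed point $P'\prec\gamma^2I$ with a stable closed loop $L'$. The fixed point equation implies $P'\succeq L'^\top P'L'$, so $P'\succeq0$. Then $\gamma$ is feasible, contradicting the definition of $\gamma_\infty$. ∎

## C Proofs for Section 3

### C.1 Proof of Corollary 3.1

The right side of (12) is $C\Lambda\kappa^2\gamma_\infty^4$ times that of (11), and $\Lambda\ge1$. For every $\gamma>\gamma_\infty$ we have $Q\preceq P_\gamma\prec\gamma^2I$. Thus $\gamma_\infty^2\ge\sigma_{\min}(Q)$, and so $\kappa\gamma_\infty^2\ge\max\{\|Q\|,\|R\|\}$. This proves the claims about (12).

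For the revised bound, put $\alpha=\max\{\|A\|,\|B\|\}$. Since $\kappa\ge1$, it suffices to show that $\Lambda\alpha^2\ge\frac12$. This is clear if $\alpha\ge1$. Otherwise $\nu\le(\ell+1)\alpha^2\le2\ell\alpha^2$, and $\Lambda\ge\ell/\nu\ge1/(2\alpha^2)$. ∎

### C.2 Proof of Theorem 3.2

Apply (8) with $u=K_\star x$, first for $X=M_\gamma$ and then for $X=P_\star$, and subtract. With $E=M_\gamma-P_\gamma=P_\gamma(\gamma^2I-P_\gamma)^{-1}P_\gamma$, this gives

$$
D=L_\star^\top DL_\star+E-N^\top H_\gamma N . \tag{18}
$$

Write $k=\|N\|$, $h=\|H_\gamma\|$ and $a=\omega_\star\sigma_{\min}(L_\star)$. The eigenvalues of $P_\gamma$ lie in $[\sigma_{\min}(P_\star),\gamma^2)$, so $E\succeq cI$. Iterating (18) gives $D\succeq(c-hk^2)\,W_\infty(L_\star^\top,I)$. By (10),

$$
hk\ge\sigma_{\min}(L_\star)\|B^\top D\|\ge\sigma_{\min}(L_\star)\frac{\|B^\top DB\|}{\|B\|}\ge a\,(c-hk^2)_+ .
$$

Square this and use $(c-s)_+^2\ge c^2-2cs$. We obtain $k^2\ge a^2c^2/(h^2+2a^2ch)$. Since $W_\infty(L_\gamma,I)\succeq I$, equation (9) shows that the gap is at least $\sigma_w^2\sigma_{\min}(H_\star)k^2$. This is (14). ∎

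## D Proof of Proposition 4.1

*The limit.* For any system, put $W=W_\infty(L_\star,I)$ and $Z=\sum_{t\ge0}(L_\star^t)^\top P_\star^2L_\star^t$. As $\gamma\to\infty$, (5) and (10) give $\gamma^2E\to P_\star^2$ and $N=O(\gamma^{-2})$. Then (18) gives $\gamma^2D\to Z$, and so $\gamma^2N\to-H_\star^{-1}B^\top ZL_\star$. Also $L_\star WL_\star^\top=W-I$. When $m=1$, (9) and (13) therefore give

$$
\lim_{\gamma\to\infty}\frac{\mathrm{NC}(K_\gamma)-\mathrm{NC}(K_\star)}{\mathrm{LB}_\gamma(\|B^\top G\|)}
=\frac{(ZB)^\top(W-I)(ZB)}{\sigma_{\min}(P_\star)^4\,\|GB\|^2\,\sigma_{\min}(L_\star)^2}, \tag{19}
$$

provided that the denominator is nonzero.

*The closed loop.* We first choose $L_\star$, $P_\star$ and $B$, and then find a system that produces them. Let $e_1,e_2,e_3$ be the standard basis. Fix $\lambda\in(0,1)$, put $\mu=1-\lambda^2$, and for $s\ge1$ set

$$
L_\star=\lambda\begin{bmatrix}1&1&0\\0&1&0\\0&0&1\end{bmatrix},\qquad
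P_\star=\begin{bmatrix}2&0&1\\0&s&0\\1&0&2\end{bmatrix},\qquad
B=Z^{-1}e_3 .
$$

Then $\sigma_{\min}(P_\star)=1$, $\sigma_{\min}(L_\star)\ge\lambda/2$, and $L_\star^t=\lambda^t(I+te_1e_2^\top)$.

In each of $P_\star-L_\star^\top P_\star L_\star$ and $Z$, only the $(2,2)$ entry depends on $s$, and it tends to infinity with $s$. Their principal blocks on the coordinates $\{1,3\}$ are, respectively,

$$
\mu\begin{bmatrix}2&1\\1&2\end{bmatrix}\qquad\text{and}\qquad\frac1\mu\begin{bmatrix}5&4\\4&5\end{bmatrix}.
$$

By Schur complements, $P_\star\succ L_\star^\top P_\star L_\star$ for large $s$, and $B\to\frac\mu9(-4,0,5)^\top$ as $s\to\infty$.

Both choices of $G$ are independent of $s$, with $G_{21}=\sum_tt\lambda^{2t}=\lambda^2/\mu^2$ and $G_{23}=0$. Hence $(GB)_2\to-4\lambda^2/(9\mu)$. Fix $s$ so large that $P_\star\succ L_\star^\top P_\star L_\star$ and $\|GB\|\ge\lambda^2/(3\mu)$ for both choices.

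Since $ZB=e_3$, the numerator in (19) is $W_{33}-1=\lambda^2/\mu$. So the right side of (19) is at most $36\mu/\lambda^4$. This is below $\eta$ if $\lambda$ was chosen close enough to $1$.

*The system.* For a scalar $R>0$, define

$$
K_\star=-R^{-1}B^\top P_\star L_\star,\qquad A=L_\star-BK_\star,\qquad Q=P_\star-L_\star^\top P_\star L_\star-K_\star^\top RK_\star .
$$

The last term of $Q$ is $O(1/R)$, so $Q\succ0$ for large $R$. The pair $(A,B)$ is stabilizable because $A+BK_\star=L_\star$ is stable. The definitions give $(R+B^\top P_\star B)K_\star=-B^\top P_\star A$ and $\mathcal R(P_\star)=P_\star$. Thus $P_\star$, $K_\star$ and $L_\star$ are the LQR data of this system, and (19) applies. ∎
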